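\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\Xs}{X_\star}
\newcommand{\Vs}{V_\star}
\newcommand{\Ws}{W_\star}
\newcommand{\tW}{\widetilde W}
\newcommand{\hW}{\widehat W}
\newcommand{\ve}{\varepsilon}
\newcommand{\nF}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title[ScaledGD for rectangular matrices]{Scaled Gradient Descent for Rectangular Low-Rank Matrix Recovery: The Aspect Ratio Absorbs the Condition Number}
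\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Scaled gradient descent (ScaledGD) with spectral initialization is known to recover an $n_1\times n_2$ matrix of rank $r$ and condition number $\kappa$ from $O((n_1+n_2)r\kappa^2)$ Gaussian measurements. We ask whether the factor $\kappa^2$ has to multiply the longer side of the matrix, and show that it does not. Suppose that $n_1/n_2$ exceeds $r$ by a polylogarithmic factor and that $n_2$ is large in terms of $r$ and $\kappa$. For any fixed $\tau>0$, we prove that the unmodified algorithm reaches relative accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations once the number of measurements satisfies
\[
m\ge\max\big\{Cn_1r\log^6(3\kappa r),\ (1+\tau)\sqrt{n_1n_2}\,r\kappa^2\big\}.
\]
The second term comes from the threshold at which the weakest singular value becomes visible to the spectral method, and our theorem reaches this threshold with its exact constant. If $n_1\ge\kappa^4n_2$, the sample size is within a polylogarithmic factor of the number of degrees of freedom. The initial point can then be far outside the known basins of attraction, so the proof follows the trajectory globally.
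\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}
We consider the recovery of a rank-$r$ matrix $\Xs\in\R^{n_1\times n_2}$ from $y=\cA(\Xs)\in\R^m$, where
\begin{equation}\label{eq:A}
[\cA(X)]_i=\frac1{\sqrt m}\ip{A_i,X},\qquad i=1,\dots,m,
\end{equation}
and the matrices $A_i$ have independent $\mathcal N(0,1)$ entries. After transposing if necessary, we assume that $n_1\ge n_2$. A standard approach is to write $X=LR^\top$ and solve
\begin{equation}\label{eq:loss}
\min_{L\in\R^{n_1\times r},\,R\in\R^{n_2\times r}}\ \frac12\,|\cA(LR^\top)-y|^2 .
\end{equation}

Tong, Ma and Chi \cite{TMC} solve \eqref{eq:loss} by scaled gradient descent (ScaledGD), whose rate of convergence does not depend on the condition number $\kappa$ of $\Xs$. Li and Huang \cite{LH} recently proved that, for matrices of any shape, this algorithm succeeds with $O((n_1+n_2)r\kappa^2)$ measurements. They attribute the factor $\kappa^2$ to the spectral initialization, which has to be within a fraction of $\sigma_{\min}(\Xs)$ of the target before their contraction argument applies.

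For a tall matrix, however, the two sides of the initial point have very different accuracy. Its row space is informative long before its column space is, and once the row space is known, finding $L$ is a linear least-squares problem. ScaledGD does not exploit this explicitly. It updates both factors at once, and it preconditions the good factor with the Gram matrix of the bad one. This suggests the following question:

\emph{For a rectangular matrix, does ScaledGD have to pay the factor $\kappa^2$ on the longer side, or is an informative start on the shorter side enough?}

\subsection{Related work}
Nuclear norm minimization \cite{RFP,CP} and singular value projection \cite{JMD} need only $O(n_1r)$ measurements, but they work with full matrices. The same sample size suffices for factored gradient descent if it is initialized by several rounds of singular value projection \cite{Tu}. Our subject is the usual scheme, which computes a single truncated SVD and afterwards updates only the factors.

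For this scheme, the first analysis of ScaledGD \cite{TMC} required $O(n_1r^2\kappa^2)$ measurements. St\"oger and Zhu \cite{SZ} introduced virtual sequences and obtained $O(n_1r\kappa^2)$ for gradient descent with a positive semidefinite target. The same bound was then proved for general targets, for Riemannian gradient descent (RGD) \cite{CWX}, ScaledGD \cite{LH} and the Riemannian Gauss--Newton method (RGN) \cite{WCXY}. All these proofs start from $\|X_0-\Xs\|\lesssim\sigma_{\min}(\Xs)$. In square matrix completion, Cai, Lu and You \cite{CLY} show that the ordinary spectral estimator does need a factor $\kappa^2$ to reach their local region, and they replace it by a multiscale initialization.

The advantage of the shorter side is well known in subspace estimation. Benaych-Georges and Nadakuditi \cite{BGN} located the phase transition for spiked rectangular matrices, and it involves $\sqrt{n_1n_2}$ rather than $n_1+n_2$. Cai and Zhang \cite{CZ} gave separate perturbation bounds for the two singular subspaces; see also \cite{CLCPC}. These results describe the initial point. They do not say what ScaledGD does from it, and we know of no guarantee for this algorithm that improves with the aspect ratio.

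\begin{table}[ht]
\centering
\caption{Guarantees for spectrally initialized methods under Gaussian measurements ($n_1\ge n_2$, constants omitted). The last row assumes \eqref{eq:dims}.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
\textbf{Algorithm}&\textbf{Sample complexity}&\textbf{Iterations}\\\hline
ScaledGD \cite{TMC}&$n_1r^2\kappa^2$&$\log(1/\epsilon)$\\
RGD \cite{CWX}&$n_1r\kappa^2$&$\log(1/\epsilon)$\\
ScaledGD \cite{LH}&$n_1r\kappa^2$&$\log(1/\epsilon)$\\
RGN \cite{WCXY}&$n_1r\kappa^2$&$\log\log(1/\epsilon)$\\\hline
ScaledGD (this paper)&$n_1r\log^6(3\kappa r)+\sqrt{n_1n_2}\,r\kappa^2$&$\log(1/\epsilon)$
\end{tabular}
\end{table}

\subsection{Our contributions}
We show that, for tall matrices in high dimension, an informative row space is enough. With no change to the algorithm or to its initialization, the term $n_1r\kappa^2$ in the sample complexity is replaced by $\sqrt{n_1n_2}\,r\kappa^2$, at the cost of a polylogarithmic factor on $n_1r$; see Table~\ref{tab}. The saving is of order
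\[
\min\big\{\sqrt{n_1/n_2},\ \kappa^2/\log^6(3\kappa r)\big\}.
\]
The result covers every fixed step size up to $1/2$. It holds down to the phase transition of the spectral method, where even the row space is only weakly correlated with the truth. Its main limitation is that $n_2$ must be at least quasi-polynomial in $\kappa r$.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\nF{\cdot}$ for the operator and Frobenius norms. The compact SVD of the target is
\[
\Xs=\Vs\Sigma_\star\Ws^\top=\sum_{j=1}^r\sigma_jv_jw_j^\top,\qquad \sigma_1\ge\dots\ge\sigma_r=\sigma_{\min}(\Xs).
\]
We put $\kappa=\sigma_1/\sigma_r$, $\ell=\log(3\kappa r)$ and $\Pi=I-\Vs\Vs^\top$. The symbol $O(x)$ stands for a scalar, vector or matrix of norm at most $Cx$, where matrices carry the operator norm.

\subsection{Organization}
Section~\ref{sec:alg} recalls the algorithm and Section~\ref{sec:main} states the theorem. Section~\ref{sec:proof} derives it from a sequence of lemmas, which are proved in the appendices. Section~\ref{sec:disc} lists open questions.

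\section{Scaled Gradient Descent}\label{sec:alg}
Let $\cA^*(z)=m^{-1/2}\sum_iz_iA_i$ be the adjoint of $\cA$. Algorithm~\ref{alg} is the method studied in \cite{TMC,LH}.

\begin{algorithm}[ht]
\caption{ScaledGD with spectral initialization}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\cA$, $y$, the rank $r$ and a step size $\mu$.
\STATE Compute the top-$r$ SVD $\widetilde V\widetilde\Sigma\tW^\top$ of $\cA^*(y)$. Set $L_0=\widetilde V\widetilde\Sigma^{1/2}$ and $R_0=\tW\widetilde\Sigma^{1/2}$.
\FOR{$t=0,1,2,\dots$}
\STATE $X_t=L_tR_t^\top$
\STATE $L_{t+1}=L_t+\mu\,\cA^*(y-\cA(X_t))\,R_t(R_t^\top R_t)^{-1}$
\STATE $R_{t+1}=R_t+\mu\,\cA^*(y-\cA(X_t))^\top L_t(L_t^\top L_t)^{-1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Put $a=1-\mu$ and $X_{-1}=0$, and for $t\ge-1$ define
\[
D_t=\Xs-X_t,\qquad Z_t=X_t+\cA^*\cA(D_t).
\]
Then $Z_{-1}=\cA^*(y)$, and the update becomes
\begin{equation}\label{eq:update}
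L_{t+1}=aL_t+\mu Z_tR_t(R_t^\top R_t)^{-1},\qquad
R_{t+1}=aR_t+\mu Z_t^\top L_t(L_t^\top L_t)^{-1}.
\end{equation}
This update commutes with $(L,R)\mapsto(LQ,RQ^{-\top})$ for invertible $Q$. Hence the products $X_t$ do not depend on how $X_0$ is factored.

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm}
Fix $\mu\in(0,1/2]$ and $\tau>0$. There are constants $C_0,c_0>0$, depending only on $\mu$ and $\tau$, with the following property. Let $\Xs\in\R^{n_1\times n_2}$ have rank $r$ and condition number $\kappa$, let $\ell=\log(3\kappa r)$, and suppose that
\begin{equation}\label{eq:dims}
n_1\ge C_0\,r\ell^4\,n_2,\qquad n_2\ge\exp(C_0\ell^2).
\end{equation}
Let $\cA$ be the Gaussian operator \eqref{eq:A} with
\begin{equation}\label{eq:m}
m\ge\max\Big\{C_0\,n_1r\ell^6,\ \ (1+\tau)\sqrt{n_1n_2}\,\frac{\nF{\Xs}^2}{\sigma_{\min}(\Xs)^2}\Big\}.
\end{equation}
Then, with probability at least $1-\exp(-c_0\sqrt{n_2})$, the iterates of Algorithm~\ref{alg} are well defined and
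\[
\nF{X_t-\Xs}\le(1-0.6\mu)^t\,\nF{\Xs}\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{remark}
The second term in \eqref{eq:m} is at most $(1+\tau)\sqrt{n_1n_2}\,r\kappa^2$. If $n_1\ge\kappa^4n_2$, then $O(n_1r\ell^6)$ measurements therefore suffice, whereas a rank-$r$ matrix has at least $n_1r$ degrees of freedom.
\end{remark}

\begin{remark}\label{rem:bbp}
Up to a small error, $\cA^*(y)$ equals $\Xs+m^{-1/2}\nF{\Xs}G$ with $G$ standard Gaussian (Lemma~\ref{lem:rep}). Let $n_1,n_2,m$ grow proportionally with the spectrum fixed. By \cite{BGN}, the $r$th singular value of this matrix separates from the bulk exactly when the limit of $m\sigma_r^2/(\sqrt{n_1n_2}\nF{\Xs}^2)$ exceeds $1$. So the second term in \eqref{eq:m} is, including its constant, the point at which the truncated SVD in Algorithm~\ref{alg} acquires a spectral gap. We do not prove that ScaledGD fails below this point.
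\end{remark}

\begin{remark}
If $m$ equals the second term in \eqref{eq:m}, then Lemma~\ref{lem:rep} shows that $\|X_0-\Xs\|$ is of order $(n_1/n_2)^{1/4}\sigma_{\min}(\Xs)$. The theorem thus cannot be obtained by sharpening the initialization bound in a local analysis.
\end{remark}

\section{Proof of the main result}\label{sec:proof}
By homogeneity we take $\sigma_r=1$. Define
\[
T=\lceil\ell/\mu\rceil,\qquad\gamma=\sqrt{n_2/n_1},\qquad\delta=\sqrt{n_1r/m},\qquad b=\nF{\Xs}\sqrt{n_1/m}.
\]
The constants $C,c$, and those implied by $\asymp$, depend only on $\mu$ and $\tau$. A large constant $K$ will be fixed in terms of these, and $C_K$ denotes constants that may also depend on $K$. After $K$ we choose a small constant $\ve>0$, and $C_0$ is chosen last. With $\eta=\ve^2/T^2$, the hypotheses then give
\begin{equation}\label{eq:small}
T\delta+\gamma\sqrt r\le\ve\eta,\qquad\gamma b^2\le\frac1{1+\tau}.
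\end{equation}
``With high probability'' means with probability at least $1-\exp(-c\sqrt{n_2})$.

We use two known results. Recall that the restricted isometry constant $\delta_k$ is the least number such that $\big||\cA(Z)|^2-\nF Z^2\big|\le\delta_k\nF Z^2$ for all $Z$ of rank at most $k$.

\begin{lemma}[\cite{CP}; see {\cite[Lemma 2.2]{SZ}} for the dependence on $m$]\label{lem:rip}
With high probability, $\delta_{4r}\le C\delta$. By polarization, all $Z,Z'$ of rank at most $2r$ then satisfy
\[
|\ip{\cA(Z),\cA(Z')}-\ip{Z,Z'}|\le C\delta\nF Z\nF{Z'} .
\]
\end{lemma}

\begin{lemma}[{\cite[Lemmas 14 and 24]{TMC}}]\label{lem:local}
Suppose that $\delta_{2r}\le0.02$, $0<\mu\le2/3$ and $\nF{D_s}\le0.05\,\sigma_r$ for some $s\ge0$. Then the later iterates are well defined, and $\nF{D_t}\le2.4(1-0.6\mu)^{t-s}\nF{D_s}$ for all $t\ge s$.
\end{lemma}

Lemma~\ref{lem:rip} gives $\nF{D_0}\le2\sqrt{2r}\,\|Z_{-1}-\Xs\|\le C\delta\kappa r$. If $C\delta\kappa r\le0.05$, the theorem follows from Lemma~\ref{lem:local} with $s=0$. From now on we therefore assume
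\begin{equation}\label{eq:nontrivial}
c/(\kappa r)\le\delta\le b\le\kappa ,
\end{equation}
where the last two inequalities always hold. We call a term \emph{negligible} if its norm is at most $e^{C_K\ell}n_2^{-1/8}$. By \eqref{eq:nontrivial}, every quantity with which such a term is compared below is at least $\eta e^{-C_K\ell}$. By \eqref{eq:dims}, negligible terms can thus be absorbed.

\subsection{The main idea of the proof}
The following picture guides the argument. The noise in $\cA^*(y)$ has size $b$, which may be much larger than $\sigma_r$. A component of $X_0$ with $\sigma_j\ll b$ consists mostly of this noise. ScaledGD shrinks both of its factors, so the component decays like $a^{2t}$. The error of a component with $\sigma_j\gg b$ decays only like $a^t$, and it keeps feeding noise into the gradient. A weak component can therefore fall to the level of the gradient noise before its own signal emerges. From then on the noise is not a small perturbation, and we must rule out that it makes the preconditioner singular or destroys the row space.

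We do this by positivity. The noise matrices at different times are nearly isotropic and, up to small errors, nonnegatively correlated. As a result, the contributions to a long factor cannot cancel, and the corresponding short factor stays in an acute cone that contains the true singular vector. The proof has three steps.
\begin{itemize}
\item[(i)] Split the gradient noise into a Gaussian part and a memory term, and analyze the initial row space (Subsection~\ref{sec:rep}).
\item[(ii)] Show by a sign symmetry that the $r$ components nearly decouple (Subsection~\ref{sec:dec}).
\item[(iii)] Control the components and the memory term by induction up to time $T$, after which Lemma~\ref{lem:local} applies (Subsections~\ref{sec:contr} and~\ref{sec:end}).
\end{itemize}

\subsection{Gradient noise and initialization}\label{sec:rep}
The first lemma uses the Gaussian conditioning method of Bolthausen \cite{Bol} and of Bayati and Montanari \cite{BM}. Li and Wei \cite{LW} use a related non-asymptotic decomposition. If the algorithm breaks down, we set $D_t=0$ from then on.

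\begin{lemma}\label{lem:rep}
On an extension of the probability space there are independent standard Gaussian matrices $G_{-1},\dots,G_T$, an orthonormal system $B_{-1},\dots,B_T$ in $\R^{n_1\times n_2}$, and vectors $\rho_{-1},\dots,\rho_T\in\R^{T+2}$ with $\ip{\rho_s,\rho_t}=\ip{\cA(D_s),\cA(D_t)}$, for which the following holds. Define
\[
\cG\alpha=\frac1{\sqrt m}\sum_s\alpha_sG_s,\qquad\cB\alpha=\sum_s\alpha_sB_s,\qquad N_t=\cG\rho_t,\qquad O_t=\cB\rho_t-D_t .
\]
With high probability, $O_{-1}$ is a negligible multiple of $\Xs$, the matrix $N_{-1}-bG_{-1}/\sqrt{n_1}$ is negligible, and for all $-1\le t\le T$ and all unit vectors $\alpha,\alpha'$,
\begin{gather}
\nF{Z_t-\Xs-N_t-O_t}+\nF{O_t-\cB\cG^*D_t}\le n_2^{-1/8}\nF{D_t},\label{eq:rep}\\
(\cG\alpha)^\top\cG\alpha'=\frac{n_1}m\big(\ip{\alpha,\alpha'}I+O(\gamma)\big),\qquad\|\Vs^\top\cG\alpha\|\le C\gamma\sqrt{\frac{n_1}m}.\label{eq:iso}
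\end{gather}
\end{lemma}
\begin{proof}See Section~\ref{pf:rep}.\end{proof}

We call $O_t$ the memory term. Put
\[
c_{st}=\frac{n_1}m\ip{\cA(D_s),\cA(D_t)},\qquad e_t=\sqrt{c_{tt}} .
\]
Then $e_{-1}=(1+O(\delta))b$, $N_s^\top N_t=c_{st}I+O(\gamma e_se_t)$ and $\|\Vs^\top N_t\|\le C\gamma e_t$. The next lemma is a version of the supercritical case of \cite{BGN} that is uniform in the aspect ratio.

\begin{lemma}\label{lem:init}
There is $c_\star=c_\star(\tau)>0$ such that, with high probability,
\[
\sigma_r(Z_{-1})^2-\sigma_{r+1}(Z_{-1})^2\ge c_\star,\qquad\sigma_r(\tW^\top\Ws)\ge c_\star .
\]
\end{lemma}
\begin{proof}See Section~\ref{pf:init}.\end{proof}

\subsection{Decoupling of the components}\label{sec:dec}
For the analysis we start \eqref{eq:update} from a different factorization of the same $X_0$, namely
\begin{equation}\label{eq:gauge}
R_0=\tW\tW^\top\Ws,\qquad L_0=Z_{-1}R_0(R_0^\top R_0)^{-1}.
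\end{equation}
We also write $L_{-1}=\Vs$ and $R_{-1}=\Ws$. Let $\Lambda=e^{C_K\ell}$ be large, as specified in Section~\ref{pf:ind}. Let $\Omega_t$ be the set of operators $\cA$ for which $\delta_{2r}\le1$, the conclusions of Lemma~\ref{lem:init} hold, and all $r$ singular values of $L_s$ and $R_s$ lie in $[1/\Lambda,\Lambda]$ for $0\le s\le t$. On the events of the preceding lemmas, the singular values of $L_0$ and $R_0$ lie in $[c,C\kappa]$, so $\cA\in\Omega_0$.

\begin{lemma}\label{lem:dec}
With high probability the following holds for every $0\le t\le T$. If $\cA\in\Omega_t$, then all off-diagonal entries of $L_s^\top L_{s'}$ and $R_s^\top R_{s'}$, for $-1\le s,s'\le t+1$, have absolute value at most $n_2^{-1/8}$.
\end{lemma}
\begin{proof}See Section~\ref{pf:dec}.\end{proof}

The rest of the argument is deterministic, on the events of Lemmas \ref{lem:rip}, \ref{lem:rep}, \ref{lem:init} and~\ref{lem:dec}. For $t\ge0$, let $L_{t,j}$ and $R_{t,j}$ be the $j$th columns of the factors, and set
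\[
q_{t,j}=R_{t,j}/|R_{t,j}|,\qquad x_{t,j}=|R_{t,j}|\,L_{t,j},\qquad D_{t,j}=\sigma_jv_jw_j^\top-x_{t,j}q_{t,j}^\top .
\]
Put $q_{-1,j}=q_{0,j}$ and $D_{-1,j}=\sigma_jv_jw_j^\top$. Then $D_t=\sum_jD_{t,j}$ for all $t\ge-1$.

\subsection{Error contraction}\label{sec:contr}
Define
\[
\chi_j=\min\{1,\sqrt{\sigma_j/b}\},\qquad\chi=\Big(\frac1r\sum_j\chi_j^2\Big)^{1/2},\qquad\psi_j=\frac{\delta\sigma_j}b .
\]
The errors will be compared with the envelopes
\[
g_t=ba^t(a^t+\chi),\qquad g_{t,j}=ba^t(a^t+\chi+\chi_j)\quad(t\ge0),\qquad g_{-1}=g_{-1,j}=b .
\]
For $0\le s\le t$ one checks directly that
\begin{equation}\label{eq:env}
a^{2(t-s)}\le\frac{g_t}{g_s}\le\frac{g_{t,j}}{g_{s,j}}\le a^{t-s},\quad g_{t,j}\le2g_t+\sigma_j,\quad\sum_jg_{t,j}^2\le4rg_t^2,\quad\sum_j\psi_j^2=r .
\end{equation}
A Frobenius bound on the memory term would lose a factor $\sqrt r$. We use instead that it is close to a combination of earlier errors, which is measured by the norm
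\[
\|Y\|_{(t)}=\min\Big\{\sum_{s=-1}^t|\beta_s|g_s+\nF{Y'}\ :\ Y=\sum_{s=-1}^t\beta_sD_s+Y'\Big\}\le\nF Y .
\]

\begin{definition}
A time $t\ge0$ is \emph{regular} if $\cA\in\Omega_t$ and
\begin{itemize}
\item[(R1)] $K^{-1}\delta g_t\le e_t\le K\delta g_t$;
\item[(R2)] $c_{st}\ge-\ve T^{-2}(e_s+ba^{2s})(e_t+ba^{2t})$ for $-1\le s\le t$;
\item[(R3)] for each $j$ there is $\zeta$ with $|\zeta|\le\psi_jg_t$ and $\nF{D_{t,j}-\zeta v_jw_j^\top}\le Kg_{t,j}$;
\item[(R4)] $\|O_t\|_{(t)}\le\eta\delta g_t$.
\end{itemize}
\end{definition}

The next lemma describes a single component and is the core of the proof. Its constants $C$ and $c$ do not depend on $K$, and none of its constants depends on $\Lambda$.

\begin{lemma}\label{lem:col}
Let $0\le t_0\le T$ and suppose that the times $0,\dots,t_0-1$ are regular. Then the following hold for every $j$ and every $0\le t\le t_0$.
\begin{itemize}
\item[(a)] The norms $|L_{t,j}|$ and $|R_{t,j}|$ lie in $[e^{-C_K\ell},e^{C_K\ell}]$.
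\item[(b)] Up to a negligible term, $x_{t,j}=\sum_{s=-1}^{t-1}\omega_{ts}Z_sq_{s,j}$ with $0\le\omega_{ts}\le C_Kg_{t,j}/g_{s,j}$.
\item[(c)] $\nF{D_{t,j}}\ge cba^t(a^t+\chi_j)-C_KT\delta g_{t,j}$.
\item[(d)] One can write $D_{t,j}=D^\circ_{t,j}+\zeta_{t,j}v_jw_j^\top+D'_{t,j}$ with
\[
\nF{D^\circ_{t,j}}\le Cg_{t,j},\qquad|\zeta_{t,j}|\le C_K\eta\psi_jg_t,\qquad\nF{D'_{t,j}}\le Cba^{2t}+C_KT\delta g_{t,j},
\]
and $\ip{D^\circ_{s,j},D^\circ_{t,j}}\ge0$ for $-1\le s\le t$, where $D^\circ_{-1,j}=D_{-1,j}$.
\end{itemize}
\end{lemma}
\begin{proof}See Section~\ref{pf:col}.\end{proof}

\begin{lemma}\label{lem:ind}
If $K$ is large enough, then all the times $0,\dots,T$ are regular.
\end{lemma}
\begin{proof}See Section~\ref{pf:ind}.\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{sec:end}
The events used above hold simultaneously with high probability. For $0\le t\le T$, Lemma~\ref{lem:ind} shows that the iterates are well defined and satisfy (R1). Since $\sqrt r\,b=\delta\nF{\Xs}$, Lemma~\ref{lem:rip} gives
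\[
\nF{D_t}\le\frac{2\sqrt r}\delta\,e_t\le4K\sqrt r\,ba^t=4K\delta a^t\nF{\Xs}\le0.1\,a^t\nF{\Xs}.
\]
We have $a^T\le1/(3\kappa r)$ and $\nF{\Xs}\le\kappa\sqrt r$, so $\nF{D_T}\le0.05$. For $t\ge T$, Lemma~\ref{lem:local} now yields
\[
\nF{D_t}\le0.24\,(1-0.6\mu)^{t-T}a^T\nF{\Xs}\le(1-0.6\mu)^t\nF{\Xs}.
\]
This proves the theorem.\qed

\section{Discussions}\label{sec:disc}
For tall matrices in high dimension, ScaledGD does not need an accurate initial point. A spectral gap and a nontrivial correlation on the shorter side suffice, and this moves the factor $\kappa^2$ from $n_1$ to $\sqrt{n_1n_2}$. Three questions remain.
\begin{itemize}
\item \textbf{Smaller dimensions.} The quasi-polynomial bound on $n_2$ comes only from the crude Lipschitz estimate in Lemma~\ref{lem:dec}. Every other step needs $n_2$ to be polynomial in $\kappa r$. A stability estimate for the interaction between components would weaken this assumption.
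\item \textbf{All shapes, without logarithms.} We do not know whether $O(n_1r+\sqrt{n_1n_2}\,r\kappa^2)$ measurements suffice for every aspect ratio. Such a bound would contain the result of \cite{LH}.
\item \textbf{Below the spectral threshold.} When the gap in Remark~\ref{rem:bbp} is absent, our argument has no initial correlation to propagate. It would be useful to know how long ScaledGD takes on tall matrices in that regime.
\end{itemize}

\appendix

\section{Proofs of supporting lemmas in Section \ref{sec:proof}}

\subsection{Proof of Lemma \ref{lem:rep}}\label{pf:rep}
Let $\Gamma=\sqrt m\,\cA$, a standard Gaussian linear map. For $t=-1,\dots,T$ we construct $B_t$ and orthonormal vectors $u_t\in\R^m$ such that
\[
D_t\in\operatorname{span}(B_s:s\le t),\qquad\Gamma B_t\in\operatorname{span}(u_s:s\le t).
\]
Before stage $t$ we have revealed $\Gamma B_s$ and $\Gamma^*u_s$ for $s<t$. These data determine $Z_s$ for $s<t$, and hence $D_t$. Conditionally on them, the compression of $\Gamma$ to the orthogonal complements of the earlier $B_s$ and $u_s$ is standard Gaussian.

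Choose $B_t$ by the Gram--Schmidt process applied to $D_t$, and by any fixed rule if $D_t$ is already in the span. Reveal $\Gamma B_t$, let $\hat u_t$ be its component orthogonal to the earlier $u_s$, and put $u_t=\hat u_t/|\hat u_t|$. Then $|\hat u_t|^2$ is chi-squared with $m-t-1$ degrees of freedom.

Next reveal $\Gamma^*u_t$. Its coefficient along $B_s$ is $0$ for $s<t$ and $|\hat u_t|$ for $s=t$. The remaining part is conditionally standard Gaussian on the orthogonal complement of these matrices. Add to this part $\sum_{s\le t}\xi_{ts}B_s$, with new independent $\mathcal N(0,1)$ variables $\xi_{ts}$, and call the result $G_t$. It is standard Gaussian and independent of the past, and
\[
\cA^*u_t-B_t-\frac{G_t}{\sqrt m}=\Big(\frac{|\hat u_t|}{\sqrt m}-1\Big)B_t-\frac1{\sqrt m}\sum_{s\le t}\xi_{ts}B_s .
\]

Since $T+2\le\sqrt{n_2}$ and $m\ge n_2$, with high probability all these differences have Frobenius norm at most $Cn_2^{-1/4}$. With $U\alpha=\sum_s\alpha_su_s$, the map $\cA^*U-\cB-\cG$ from $\R^{T+2}$ to the Frobenius norm therefore has norm at most $C\sqrt T\,n_2^{-1/4}$. Put $\rho_t=U^\top\cA(D_t)$, so that $U\rho_t=\cA(D_t)$ and $|\rho_t|\le2\nF{D_t}$. Applying the map to $\rho_t$ and its adjoint to $D_t$, and using $\cB\cB^*D_t=D_t$, we obtain \eqref{eq:rep}. The only nonzero entry of $\rho_{-1}$ is $\nF{\Xs}|\hat u_{-1}|/\sqrt m$, which gives the claims on $O_{-1}$ and $N_{-1}$.

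For fixed unit vectors $\alpha,\alpha',q,q'$, the quantity $m\ip{(\cG\alpha)q,(\cG\alpha')q'}$ is a sum of $n_1$ independent products of two standard Gaussians, each with mean $\ip{\alpha,\alpha'}\ip{q,q'}$. The four vectors range over spheres of dimension at most $n_2$. Bernstein's inequality and a union bound over $1/8$-nets \cite{Ver} bound the deviation uniformly by $C\sqrt{n_1n_2}$. The same argument for the trilinear form $\ip{z,\Vs^\top(\cG\alpha)q}$ gives the second part of \eqref{eq:iso}.\qed

\subsection{Proof of Lemma \ref{lem:init}}\label{pf:init}
Here $o(1)$ denotes quantities that tend to zero as $C_0\to\infty$, uniformly in all parameters other than $\mu$ and $\tau$. Let $G=G_{-1}$, $h=\gamma b^2\le1/(1+\tau)$ and
\[
F=\Sigma_\star\Ws^\top+\frac b{\sqrt{n_1}}\Vs^\top G,\qquad M=\frac{G^\top\Pi G-n_1I}{\sqrt{n_1n_2}} .
\]
The matrices $F$ and $M$ are independent. By Lemma~\ref{lem:rep},
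\[
Z_{-1}^\top Z_{-1}-b^2I=F^\top F+H,\qquad\|H-hM\|=o(1).
\]
Let $\hW$ be an orthonormal basis of the row space of $F$. Since $\|F-\Sigma_\star\Ws^\top\|\le C\gamma b\le C\sqrt\gamma$, we have
\[
F^\top F\succeq(1-o(1))\hW\hW^\top,\qquad\|\hW\hW^\top-\Ws\Ws^\top\|=o(1).
\]
Lemma~\ref{lem:gauss}(ii) gives $\|M\|\le2+o(1)$, so $\|H\|\le2h+(1-h)^2/4$.

Let $J$ be the infinite tridiagonal matrix with zero diagonal and unit off-diagonal entries, and let $\mathbf e$ be the first basis vector. Fix an integer $k_0$. By Lemma~\ref{lem:gauss}(iii), for a fixed unit vector $x$ the matrix $M$ is tridiagonal in an orthonormal basis starting with $x$. With high probability, the entries in its first $2k_0+2$ rows are within $O(\gamma+n_2^{-1/4})$ of those of $J$. Hence
\[
x^\top M^kx=\mathbf e^\top J^k\mathbf e+o(1)\qquad(k\le2k_0+1).
\]
Condition on $F$ and take a union bound over a $1/4$-net of size $9^r$. The same estimate then holds for all unit vectors $x$ in the span of $\hW$.

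The vector $(1,h,h^2,\dots)$ is an eigenvector of $\mathbf e\mathbf e^\top+hJ$ with eigenvalue $1+h^2$. Its truncation after $k_0+1$ entries equals $P(J)\mathbf e$ for a polynomial $P$ of degree at most $k_0$, whose coefficients are bounded in terms of $k_0$. Choose $k_0=k_0(\tau)$ so that the Rayleigh quotient of this truncation is at least $1+h^2-(1-h)^2/8$. For $q=P(M)x$ we have $|q|^2=x^\top P(M)^2x\ge1-o(1)$ and
\[
q^\top(F^\top F+H)q\ge\big(x^\top P(M)x\big)^2+h\,x^\top MP(M)^2x-o(1).
\]
Thus $P(M)$ maps the span of $\hW$ onto an $r$-dimensional space on which the Rayleigh quotient of $F^\top F+H$ is at least
\[
\lambda:=1+h^2-(1-h)^2/4\ \ge\ \|H\|+(1-h)^2/2 .
\]
So the $r$th eigenvalue of $F^\top F+H$ is at least $\lambda$. The next one is at most $\|H\|$, because $F$ has rank $r$. This proves the gap.

Finally, the columns of $\tW$ are the top $r$ eigenvectors of $F^\top F+H$. Multiplying the eigenvalue equation by $I-\hW\hW^\top$ gives $\|(I-\hW\hW^\top)\tW\|\le\|H\|/\lambda\le1-c$. The second claim follows.\qed

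\subsection{Proof of Lemma \ref{lem:dec}}\label{pf:dec}
We regard $\cA$ as a matrix with independent $\mathcal N(0,1/m)$ entries. If $\cA,\cA'\in\Omega_t$ and $D$, $D-D'$ have rank at most $2r$, then $\delta_{2r}\le1$ gives
\[
\|\cA^*\cA(D)\|\le2\nF D,\qquad\|\cA^*\cA(D)-\cA'^*\cA'(D')\|\le3\nF{\cA-\cA'}\nF D+2\nF{D-D'}.
\]
By Lemma~\ref{lem:DK}, the projector $\tW\tW^\top$ is therefore $e^{C\ell}$-Lipschitz on $\Omega_t$. Formula \eqref{eq:gauge} and each of the first $t+1$ steps of \eqref{eq:update} consist of a bounded number of sums, products and inversions. All the matrices and inverses involved have norm at most $e^{C_K\ell}$. Hence every entry $f$ of the Gram matrices in the statement is Lipschitz on $\Omega_t$, with constant at most $e^{C_K\ell(T+2)}\le n_2^{1/8}$.

Suppose that $f$ is an entry in position $(i,j)$ with $i\ne j$. Let $S=I-2v_iv_i^\top$ and $S'=I-2w_iw_i^\top$, and let $E$ be the $r\times r$ diagonal matrix that changes the sign of the $i$th coordinate. Define $\check\cA(X)=\cA(SXS')$. The map $\cA\mapsto\check\cA$ is a linear isometric involution, so it preserves the Gaussian law.

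Since $S\Xs S'=\Xs$, this map replaces $Z_{-1}$ by $SZ_{-1}S'$. We also have $S\Vs=\Vs E$ and $S'\Ws=\Ws E$. By \eqref{eq:gauge} and \eqref{eq:update}, it therefore replaces $(L_s,R_s)$ by $(SL_sE,S'R_sE)$ for every $s\ge-1$. Consequently it preserves $\Omega_t$ and changes the sign of $f$.

Extend $f$ to a function $\tilde f$ on all operators with the same Lipschitz constant. The function $(\tilde f(\cA)-\tilde f(\check\cA))/2$ agrees with $f$ on $\Omega_t$, has mean zero and is $n_2^{1/8}$-Lipschitz. By Lemma~\ref{lem:gauss}(i), its absolute value exceeds $n_2^{-1/8}$ with probability at most $2\exp(-\sqrt{n_2}/2)$. A union bound over the $O(r^2T^3)$ choices completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:col}}\label{pf:col}
We fix $j$ and drop it from the notation, except that we keep $\chi_j$ and write $\bar g_t=g_{t,j}$. All times are at most $t_0$, and a formula for the step from $t$ to $t+1$ is used only for $t<t_0$. Put
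\[
\lambda_t=|x_t|,\quad p_t=x_t/\lambda_t,\quad\phi_t=\angle(p_t,v),\quad\theta_t=\angle(q_t,w),\quad\nu_t=\sigma+e_t,\quad\hat\nu_t=\nu_t+ba^{2t}.
\]

\medskip\noindent\textbf{The recursion.}
By Lemma~\ref{lem:dec}, the preconditioners in \eqref{eq:update} are diagonal up to negligible terms. With $k_t=|R_{t+1,j}|/|R_{t,j}|$ and $k_t'=|L_{t+1,j}|/|L_{t,j}|$, we get
\begin{equation}\label{eq:rec}
k'_tp_{t+1}=ap_t+\mu z_t/\lambda_t,\qquad k_tq_{t+1}=aq_t+\mu z'_t/\lambda_t,\qquad\lambda_{t+1}=k_tk'_t\lambda_t,
\end{equation}
where $z_t-Z_tq_t$ and $z'_t-Z_t^\top p_t$ are negligible.

Insert \eqref{eq:rep} and the decomposition $O_t=\sum_s\beta_sD_s+O_t'$ given by (R4). The matrices $D_{s,i}$ with $i\ne j$ act negligibly on $q_t$ and $p_t$. For $D_{s,j}$ we use (R3), together with
\begin{equation}\label{eq:beta}
|\beta_{-1}|\sigma\le\eta\psi g_t,\qquad\sum_{s\ge0}|\beta_s|\psi g_s\le\eta\psi g_t,\qquad\sum_{s\ge0}|\beta_s|\bar g_s\le\eta\delta\bar g_t .
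\end{equation}
The last bound holds because $\bar g_s/g_s$ increases with $s$. Thus there is $\tilde\sigma_t$ with $|\tilde\sigma_t-\sigma|\le2\eta\psi g_t$ such that
\begin{equation}\label{eq:z}
|z_t-(\tilde\sigma_tvw^\top+N_t)q_t|+|z'_t-(\tilde\sigma_tvw^\top+N_t)^\top p_t|\le C_K\eta\delta\bar g_t .
\end{equation}
Note that $\psi g_t\le2\delta\sigma$, and that $\delta\bar g_t\le2Ke_t+\sigma$ by \eqref{eq:env} and (R1). With $\bar Z_t=\sigma vw^\top+N_t$, it follows that
\begin{equation}\label{eq:zcrude}
z_t=\bar Z_tq_t+O(\ve T^{-2}\nu_t),\qquad z'_t=\bar Z_t^\top p_t+O(\ve T^{-2}\nu_t).
\end{equation}
Put $z_{-1}=x_0$. By \eqref{eq:gauge} and Lemma~\ref{lem:dec}, it differs negligibly from $Z_{-1}q_0$ and from $\bar Z_{-1}q_0$. So the first formula in \eqref{eq:zcrude} also holds for $t=-1$. By \eqref{eq:iso} and (R2), for $-1\le s,t<t_0$,
\begin{equation}\label{eq:gram}
\bar Z_t^\top\bar Z_s=\sigma^2ww^\top+\max\{c_{st},0\}\,I+O(\ve T^{-2}\hat\nu_s\hat\nu_t).
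\end{equation}
Finally, $q_0$ is the normalized projection of $w$ onto the span of $\tW$. Hence
\begin{equation}\label{eq:start}
\cos\theta_0\ge c_\star,\qquad\sigma\sin\theta_0\le\|\Xs(I-\tW\tW^\top)\|\le\|D_0\|\le2\|Z_{-1}-\Xs\|\le Cb .
\end{equation}

\medskip\noindent\textbf{Step 1: no cancellation.}
By \eqref{eq:start}, there is a constant $c_1>0$ such that $w$ and $q_0$ make an angle at most $\pi/4-2c_1$ with their bisector. Let $\cC_t$ be the convex cone of vectors at angle at most $\pi/4-2c_1+c_1t/T$ from this bisector. Any two unit vectors in $\cC_T$ have inner product at least $\sin2c_1$. We show by induction on $t$ that
\begin{equation}\label{eq:cone}
q_t\in\cC_t,\qquad k_s,k'_s\ge a\Big(1-\frac1{2T}\Big)\quad(0\le s<t).
\end{equation}

This holds for $t=0$. Assume it up to time $t$, and define
\[
\pi_{ts}=\prod_{i=s}^{t-1}ak_i,\qquad\pi'_{ts}=\prod_{i=s}^{t-1}ak'_i,\qquad\text{so that}\qquad\pi_{ts},\pi'_{ts}\ge\tfrac12a^{2(t-s)} .
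\]
By \eqref{eq:rec} we have $x_{s+1}=k_s(ax_s+\mu z_s)$, and therefore
\begin{equation}\label{eq:unroll}
x_t=\sum_{s=-1}^{t-1}\omega_{ts}z_s,\qquad\omega_{t,-1}=\pi_{t0},\qquad\omega_{ts}=\frac\mu a\pi_{ts}\quad(s\ge0).
\end{equation}
Let $M=\max_s\omega_{ts}\nu_s$. For each $s$ we have $\omega_{ts}ba^{2s}\le C\pi_{t0}b\le CM$, so $\sum_s\omega_{ts}\hat\nu_s\le CTM$.

Expand $|x_t|^2$ using \eqref{eq:zcrude} and \eqref{eq:gram}. All the main terms are nonnegative, because $w$ and the $q_s$ lie in $\cC_t$. The diagonal ones are at least $c\,\omega_{ts}^2\nu_s^2$, and the errors add up to at most $C\ve M^2$. Hence $\lambda_t\ge cM$. Using the terms $s=-1$ and $s=t-1$ of the maximum, and (R1), we obtain
\begin{equation}\label{eq:lower}
\sum_s\omega_{ts}\hat\nu_s\le CT\lambda_t,\qquad\lambda_t\ge c\,(\sigma+ba^{2t}+\delta g_t/K).
\end{equation}

Now let $t<t_0$, so that $\hat\nu_t\le CK^2\lambda_t$. Substitute \eqref{eq:unroll} into $\bar Z_t^\top p_t$ and use \eqref{eq:zcrude}, \eqref{eq:gram} and \eqref{eq:lower}. This shows that $z'_t/\lambda_t$ is within $C_K\ve/T$ of a nonnegative combination of $w,q_0,\dots,q_t$, which lies in $\cC_t$. The same expansion gives $\ip{p_t,z_t}/\lambda_t\ge-C_K\ve/T$. By \eqref{eq:rec}, $k_t$ and $k'_t$ are at least $a-C_K\ve/T$, and $q_{t+1}$ is within angle $C_K\ve/T$ of $\cC_t$. This proves \eqref{eq:cone} at time $t+1$.

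\medskip\noindent\textbf{Step 2: the size of the component.}
By \eqref{eq:rec} and \eqref{eq:lower}, $k_t,k'_t\le a+C\nu_t/\lambda_t\le C_K$. Together with \eqref{eq:cone}, this proves (a). It also gives
\[
\lambda_{t+1}\le a^2\lambda_t+C\nu_t+C(\sigma^2+e_t^2)/\lambda_t\le a^2\lambda_t+C\sigma+CK^3\delta g_t .
\]
We have $\lambda_0\le\sigma+2b$ and $\sum_{0\le s<t}a^{2(t-1-s)}g_s\le C(Tba^{2t}+g_t)$. Since $K^3T\delta\le1$, it follows that
\begin{equation}\label{eq:upper}
\lambda_t\le C(\sigma+d_t),\qquad d_t:=ba^{2t}+K^3\delta g_t .
\end{equation}
Let $t_*$ be the first $t\ge0$ with $d_t\le\sigma$; it may exceed $t_0$. If $t_*\ge1$, then $\sigma\le Cd_t$ for all $t\le t_*$. In all cases,
\begin{equation}\label{eq:tstar}
a^{t_*}\le\chi_j\le C(a^{t_*}+K^3\delta\chi).
\end{equation}

\medskip\noindent\textbf{Step 3: alignment after time $t_*$.}
Let $t\ge t_*$. Then $\lambda_t\asymp\sigma$ by \eqref{eq:lower} and \eqref{eq:upper}, and $\cos\theta_t\ge c$ by \eqref{eq:cone}. From \eqref{eq:unroll}, \eqref{eq:zcrude} and \eqref{eq:lower} we get $\ip{v,x_t}\ge c\sigma-C\ve\lambda_t$, so $\cos\phi_t\ge c$ as well. By \eqref{eq:z}, the recursion reads
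\begin{equation}\label{eq:late}
k'_tp_{t+1}=ap_t+\frac{\mu\sigma}{\lambda_t}\cos\theta_t\,v+O(\xi_t),\qquad
k_tq_{t+1}=aq_t+\frac{\mu\sigma}{\lambda_t}\cos\phi_t\,w+O(\xi_t),
\end{equation}
where
\[
\xi_t:=(K\delta g_t+C_K\eta\delta\bar g_t+\eta\psi g_t)/\sigma\le2a^{t-t_*}.
\]
In particular $k'_t\ge a+c-C\xi_t$. Projecting the first equation orthogonally to $v$ gives
\[
\sin\phi_{t+1}\le(1-c)\sin\phi_t+C\xi_t
\]
when $\xi_t$ is below a small constant, and this inequality is trivial otherwise. The same holds for $\theta_t$. Thus $\varsigma_t:=\sin^2\phi_t+\sin^2\theta_t+\xi_t$ satisfies $\sum_{t\ge t_*}\varsigma_t\le C$.

Taking norms in \eqref{eq:late} shows that both $k_t$ and $k'_t$ equal $a+\mu\sigma/\lambda_t+O(\varsigma_t)$. Hence $y_t=\log(\lambda_t/\sigma)$ satisfies
\begin{equation}\label{eq:y}
y_{t+1}=\Phi(y_t)+O(\varsigma_t),\qquad\Phi(y)=y+2\log(a+\mu e^{-y}).
\end{equation}
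Here $\Phi(0)=0$ and $\Phi'(y)=(a-\mu e^{-y})/(a+\mu e^{-y})\in(-1,1)$. Since $|y_t|\le C$, we get $|y_{t+1}|\le(1-c)|y_t|+C\varsigma_t$. Therefore $|y_t|$, $|k_t-1|$ and $|k'_t-1|$ have sums at most $C$ over $t\ge t_*$. As $k_t,k'_t\ge a/2$, we conclude that
\begin{equation}\label{eq:pilate}
\pi_{ts}\asymp\pi'_{ts}\asymp a^{t-s}\qquad(t_*\le s\le t).
\end{equation}

\medskip\noindent\textbf{Step 4: the transverse errors.}
Since $\pi_{ts}\pi'_{ts}=a^{2(t-s)}\lambda_t/\lambda_s$, each of $\pi_{ts}$ and $\pi'_{ts}$ is at most $2\lambda_t/\lambda_s$. For $s\le t\le t_*$ this is at most $C_Kd_t/d_s\le C_K\bar g_t/\bar g_s$, and for $s=0$ it is at most $Cd_t/b$. For $t_*\le s\le t$ we have $a^{t-s}\le2\bar g_t/\bar g_s$ by \eqref{eq:tstar}. Combining these facts with \eqref{eq:pilate}, we obtain for all $0\le s\le t$
\begin{equation}\label{eq:pi}
\pi_{ts},\pi'_{ts}\le C_K\frac{\bar g_t}{\bar g_s},\qquad b\pi_{t0},\,b\pi'_{t0}\le Cd_{t'}a^{t-t'}\le C\bar g_t,\qquad\pi_{t0}\ge ca^{t+t'},
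\end{equation}
where $t'=\min\{t,t_*\}$. In view of \eqref{eq:unroll}, this proves (b).

Let $f_t=(I-vv^\top)x_t$ and $f'_t=\lambda_t(I-ww^\top)q_t$. Then $b/2\le|f_0|\le2b$ by \eqref{eq:iso}, and $|f'_0|\le Cb$ by \eqref{eq:start}. By \eqref{eq:rec} and \eqref{eq:z},
\[
f_{t+1}=k_t\big(af_t+O(C_K\delta\bar g_t)\big),\qquad f'_{t+1}=k'_t\big(af'_t+O(C_K\delta\bar g_t)\big).
\]
With \eqref{eq:pi} this yields
\begin{equation}\label{eq:f}
|f_t-\pi_{t0}f_0|+|f'_t-\pi'_{t0}f'_0|\le C_KT\delta\bar g_t .
\end{equation}
Since $\nF{D_{t,j}}\ge|f_t|$, part (c) follows from \eqref{eq:f}, \eqref{eq:pi} and \eqref{eq:tstar}.

\medskip\noindent\textbf{Step 5: proof of (d).}
We have the identity
\begin{equation}\label{eq:D}
D_{t,j}=(\sigma-\lambda_t\cos\phi_t\cos\theta_t)\,vw^\top-\cos\phi_t\,vf_t'^\top-f_tq_t^\top .
\end{equation}
Define
\[
D^\circ_{t,j}=-\pi_{t0}f_0q_t^\top-\mathbf 1_{\{t\ge t_*\}}\pi'_{t0}\cos\phi_t\,vf_0'^\top .
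\]
Its norm is at most $C\bar g_t$ by \eqref{eq:pi}. The inner products in (d) are nonnegative, because $f_0\perp v$, $f'_0\perp w$, $\ip{q_s,q_t}>0$, and $\cos\phi_t>0$ for $t\ge t_*$. If $t<t_*$, the first two terms of \eqref{eq:D} together have norm at most $\sigma+\lambda_t\le Cd_t$. Then (d) follows from \eqref{eq:f} with $\zeta_{t,j}=0$.

For $t\ge t_*$, it remains to bound the coefficient of $vw^\top$ in \eqref{eq:D} by $CE_t$, where
\[
E_t=ba^{2t}+C_K(T\delta\bar g_t+\eta\psi g_t).
\]
That coefficient can then be split between $\zeta_{t,j}$ and $D'_{t,j}$. By \eqref{eq:pi} and \eqref{eq:f}, both $\sigma\sin\phi_t$ and $\sigma\sin\theta_t$ are at most $Cd_{t_*}a^{t-t_*}+C_KT\delta\bar g_t$. For nonnegative numbers, $x\le\min\{1,A+B\}$ implies $x^2\le A^2+2B$. Using also $d_{t_*}\le\sigma$ and $d_{t_*}a^{2(t-t_*)}\le d_t\le E_t$, we find that $\sigma\varsigma_t\le CE_t$.

Next, $\sigma|y_{t_*}|\le CE_{t_*}$. For $t_*\ge1$ this holds because $\sigma\le Cd_{t_*}$. For $t_*=0$ it holds because $|\lambda_0-\sigma|\le Cb$ by \eqref{eq:start}.

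Put $a_1=a^2-\mu^2/2$, so that $0\le\Phi'(0)=1-2\mu<a_1<a^2$. By \eqref{eq:y}, $|y_{t+1}|\le(a_1+C|y_t|)|y_t|+C\varsigma_t$. Since $\sum|y_t|\le C$ and $E_s\le a^{-2(t-s)}E_t$, we obtain
\[
\sigma|y_t|\le C\sum_{s=t_*}^ta_1^{t-s}E_s\le CE_t .
\]
The coefficient in question is $O(\sigma|y_t|+\sigma\varsigma_t)$, which completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:ind}}\label{pf:ind}
Let $0\le t\le T$, and suppose that the times $0,\dots,t-1$ are regular. We apply Lemma~\ref{lem:col} with $t_0=t$. Take $\Lambda$ to be at least twice the upper bound in part (a). For $t\ge1$, Lemma~\ref{lem:dec} at time $t-1$ shows that $L_t^\top L_t$ and $R_t^\top R_t$ are diagonal up to negligible terms, so $\cA\in\Omega_t$. For $t=0$ this is already known. The same lemma shows that, up to a negligible term,
\begin{equation}\label{eq:sum}
\ip{D_s,D_t}=\sum_j\ip{D_{s,j},D_{t,j}}\qquad(-1\le s\le t).
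\end{equation}

\medskip\noindent\textbf{Conditions (R1) and (R3).}
By part (d) and \eqref{eq:small}, $\nF{D_{t,j}-\zeta_{t,j}v_jw_j^\top}\le Cg_{t,j}$ and $|\zeta_{t,j}|\le\psi_jg_t$. Together with part (c), \eqref{eq:env} and \eqref{eq:sum}, this gives
\[
c\sqrt r\,g_t\le\nF{D_t}\le C\sqrt r\,g_t .
\]
By Lemma~\ref{lem:rip}, $e_t\asymp\delta\nF{D_t}/\sqrt r\asymp\delta g_t$. None of these constants depends on $K$. We can therefore fix $K$ so that (R1) and (R3) hold.

\medskip\noindent\textbf{Condition (R2).}
Let $\Delta_s^2=\sum_j\nF{D_{s,j}-D^\circ_{s,j}}^2$. Then $\Delta_{-1}=0$, and for $0\le s\le t$ part (d) gives
\[
\Delta_s\le\sqrt r\,(Cba^{2s}+C_K\eta g_s)\le C\nF{D_s},\qquad\sqrt{n_1/m}\,\Delta_s\le C_K\eta\,(e_s+ba^{2s}).
\]
By \eqref{eq:sum}, the positivity in part (d), and Lemma~\ref{lem:rip},
\[
\ip{\cA(D_s),\cA(D_t)}\ge-C\big(\Delta_s\nF{D_t}+\Delta_t\nF{D_s}+\delta\nF{D_s}\nF{D_t}\big).
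\]
Hence $c_{st}\ge-C_K\eta(e_s+ba^{2s})(e_t+ba^{2t})$. This implies (R2), since $C_K\eta\le\ve T^{-2}$.

\medskip\noindent\textbf{Condition (R4).}
Define a seminorm on $\R^{n_1}$ by
\[
[x]=\sup_{|q|=1}\big\|\cB\cG^*(\Pi xq^\top)\big\|_{(t)} .
\]
It vanishes on the span of $\Vs$, and $[x]\le2\delta|x|/\sqrt r$ by \eqref{eq:iso}. For unit vectors $q,q'$, the same estimate \eqref{eq:iso} gives
\[
\cG^*(\Pi N_sq'q^\top)=\frac{\delta^2}r\ip{q,q'}\rho_s+O\Big(\frac{\gamma\delta e_s}{\sqrt r}\Big).
\]
For $s<t$ we have $\cB\rho_s=D_s+O_s$ and $\|D_s+O_s\|_{(t)}\le2g_s$. Therefore
\[
[N_{-1}q']\le\frac{C\delta}r(\delta+\gamma\sqrt r)\,b,\qquad[N_sq']\le\frac{3\delta^2}r\,g_s\quad(0\le s<t).
\]

Let $M_j=\max_{0\le s\le t}[x_{s,j}]/g_{s,j}$. For $0\le s<t$, write $O_s=\sum_i\beta_iD_i+O'_s$ as in (R4). Modulo the span of $\Vs$ and negligible terms,
\[
Z_sq_{s,j}=N_sq_{s,j}-\sum_{i=0}^s\beta_i\ip{q_{i,j},q_{s,j}}\,x_{i,j}+O'_sq_{s,j},\qquad Z_{-1}q_{0,j}=N_{-1}q_{0,j}.
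\]
By \eqref{eq:beta}, the sum over $i$ has seminorm at most $\eta\delta M_jg_{s,j}$. Part (b) of Lemma~\ref{lem:col}, applied at each time up to $t$, now gives
\[
M_j\le C_K\Big(\frac\delta r(T\delta+\gamma\sqrt r)+T\eta\delta M_j+\frac\delta{\sqrt r}\sum_{s=0}^{t-1}\frac{|O'_sq_{s,j}|}{g_s}\Big).
\]
The middle term can be absorbed on the left. The vectors $q_{s,1},\dots,q_{s,r}$ are orthonormal up to negligible terms, so $\sum_j|O'_sq_{s,j}|^2\le2\nF{O'_s}^2\le2(\eta\delta g_s)^2$. By \eqref{eq:small}, the Cauchy--Schwarz inequality and \eqref{eq:env},
\[
\Big(\sum_jM_j^2\Big)^{1/2}\le\frac{C_K\ve\eta\delta}{\sqrt r},\qquad\sum_j[x_{t,j}]\le\sum_jM_jg_{t,j}\le C_K\ve\eta\delta g_t .
\]

Since $\Pi D_t=-\sum_j\Pi x_{t,j}q_{t,j}^\top$, the last quantity bounds $\|\cB\cG^*(\Pi D_t)\|_{(t)}$. For the other part of $D_t$, \eqref{eq:iso} gives
\[
|\cG^*(\Vs\Vs^\top D_t)|\le C\gamma\sqrt{n_1/m}\,\sqrt r\,\nF{D_t}\le C\gamma\sqrt r\,\delta g_t\le C\ve\eta\delta g_t .
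\]
By \eqref{eq:rep} we conclude that $\|O_t\|_{(t)}\le C_K\ve\eta\delta g_t\le\eta\delta g_t$. Thus $t$ is regular.\qed

\section{Auxiliary Lemmas}
We record the standard facts used above. Parts (i) and (ii) of the first lemma and the second lemma can be found in \cite{Ver}. Part (iii) is the bidiagonal model of Silverstein \cite{Sil}.

\begin{lemma}\label{lem:gauss}
Let $G\in\R^{N\times n}$ have independent $\mathcal N(0,1)$ entries, and let $u>0$.
\begin{itemize}
\item[(i)] If $f$ is $L$-Lipschitz for the Frobenius norm, then $\mathbb P(|f(G)-\mathbb Ef(G)|>u)\le2e^{-u^2/(2L^2)}$.
\item[(ii)] If $N\ge n$, then with probability at least $1-2e^{-u^2/2}$ all singular values of $G$ are within $\sqrt n+u$ of $\sqrt N$.
\item[(iii)] Let $N\ge n$ and fix a unit vector $x$. In a suitable orthonormal basis starting with $x$, one has $G^\top G=B^\top B$ with $B$ upper bidiagonal. The entries $B_{kk}$ and $B_{k,k+1}$ are chi-distributed with $N-k+1$ and $n-k$ degrees of freedom.
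\end{itemize}
\end{lemma}

\begin{lemma}[Davis--Kahan]\label{lem:DK}
Let $S,S'$ be symmetric matrices, each with a gap of at least $\Delta>0$ between its $r$th and $(r+1)$th largest eigenvalues. Then the projectors $P,P'$ onto their top $r$ eigenvectors satisfy $\|P-P'\|\le4\|S-S'\|/\Delta$.
\end{lemma}

\end{document}
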